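# Analog Network Coding in Wide Equal-Gain Networks: Capacity and Critical Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Shannon capacity of a layered Gaussian network in which every layer is noisy. The network has $L$ hops, $n$ relays per layer, and equal gains within each hop. Under coherent transmission each relay receives power $\gamma$ and the destination receives power $n\gamma$. For large $n$ and $\ln n\le\gamma\le n^{1/100}$, we prove that the capacity is
$$\frac12\ln\frac{n\gamma}{\min\{L,\ \ln^2 n/\ln\gamma\}}$$
to within an absolute constant, for every $L$. For $2\le\gamma<\ln n$ our bounds differ by at most a further $\frac12\ln\ln\ln n$. Up to a depth of order $\ln^2n/\ln(\gamma\ln n)$, no block code improves on analog network coding (ANC) by more than $\frac12\ln\frac{\gamma}{\gamma-1}+o(1)$. In that range the noise accumulation of ANC is unavoidable, although the cut-set bound does not show it. In deeper networks the accumulation can be stopped by a scheme in which no relay decodes the whole message.

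## I. Introduction

In a noiseless network, linear operations at the nodes achieve the multicast capacity [1]. Analog network coding [2] carries this idea to wireless networks: each relay scales and retransmits what it hears. The price is that noise is forwarded too.

Marić, Goldsmith and Médard [3] showed that ANC approaches the capacity of a layered network when all relays have high SNR. Liu and Cai [4], [5] allowed one layer to be noisy. They bounded the ANC rate by $\frac12\ln(1+\sum_jP_{R,j})$, where the sum is over the received powers in that layer, and gave a scheme approaching this bound. Following Gastpar and Vetterli [6], they also let that layer grow large. They observed that their bound is a cut-set bound when the channel into the layer has rank one, and they left aside networks with several noisy layers. Agnihotri, Jaggi and Chen [7] later computed ANC rates at general SNR when the gains within each hop are equal.

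With $L$ equally noisy layers, ANC loses about $\frac12\ln L$. We ask whether this loss belongs to ANC or to the network. Niesen, Nazer and Whiting [8] raised the question of whether capacity depends on depth, and showed that for i.i.d. Rayleigh fast fading the dependence is bounded. For equal gains and two hops, Niesen and Diggavi [9] showed that ANC is within 1.8 bits of capacity. The general approximations [10], [11] do not settle our question. With $n$ relays per layer their gaps are at least of order $\ln n$, which here is the order of the capacity itself. The cut-set bound is known to be loose [12], [13], and for unrestricted networks no algorithm approximates the capacity within a gap independent of the size [14].

We answer the question for wide networks with equal gains within each hop. Let $\gamma_l$ be the received power per relay in layer $l$, and let $n\gamma_L$ be that of the destination. Assume that $n$ is large and $2\le\gamma_l\le n^{1/100}$, and put $\gamma=\max_l\gamma_l$.

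1. If $\gamma\sum_l1/\gamma_l$ is at most a small multiple of $\ln^2n/\ln(\gamma\ln n)$, every code has rate at most $-\frac12\ln\sum_l\frac1{n\gamma_l}+o(1)$ (Theorem 2). ANC attains this bound up to a term that vanishes as $\min_l\gamma_l$ grows (Theorem 3).
2. If all $\gamma_l=\gamma$, the rate $\frac12\ln(n\gamma\ln\gamma/\ln^2n)-O(1)$ is achievable at every depth (Theorem 4).

For equal $\gamma_l\ge\ln n$ these bounds meet within a constant at every depth (Theorem 5). The results are asymptotic in $n$, and the constants are far from optimized.

The converse rests on the fact that, given suitable side information, a wide layer of arbitrary relays acts as a linear map that forwards its own noise. Several ingredients have precedents. Transportation and reverse hypercontractivity inequalities were used for relay converses in [15], [16], and Lemma 1 is in that spirit. Lemma 3 uses the projection method of Johnson and Barron [17]. Conditioning on a weak Gaussian observation to control covariances follows Eldan [18].

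Section II gives the model, and Section III proves the linear approximation of one layer. Section IV derives the upper and lower bounds. Section V gives two examples, and Section VI concludes.

Logarithms are natural and rates are in nats. We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Euclidean, Frobenius and trace norms, and $\mathcal W$ for the quadratic Wasserstein distance. The letter $c$ denotes absolute constants, and $a\lesssim b$ means $a\le cb$. The letters $Z$ and $G$, with any indices, denote standard Gaussian vectors, independent of each other and of the signals to which they are added. We write $\operatorname{avg}_i$ for $\frac1n\sum_{i=1}^n$.

## II. Network Model

The source is at layer $0$ and the destination is at layer $L\ge2$. Each layer in between has $n$ full-duplex relays. All power constraints and noise variances equal one.

**Definition 1 (Equal-gain network).** Over a block of length $T$, relay $i$ of layer $l$ and the destination receive
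$$Y_{l,i}=S_l+Z_{l,i},\qquad Y_D=\sqrt n\,S_L+Z_D, \tag{1}$$
where
$$S_1=\sqrt{\gamma_1}\,X_S,\qquad S_{l+1}=\frac{\sqrt{\gamma_{l+1}}}{n}\sum_{i=1}^nX_{l,i}. \tag{2}$$

The source word $X_S\in\mathbb R^T$ is a function of a uniform message $W$. Each relay sends an arbitrary measurable function $X_{l,i}=f_{l,i}(Y_{l,i})$. Every transmitted word satisfies $\mathbb E|X|^2\le T$, so $\mathbb E|S_l|^2\le\gamma_lT$. The capacity $C$ is the supremum of the rates achievable as $T\to\infty$ with the network fixed. Causal relays give the same capacity, because blocks can be pipelined through the layers.

In the notation of [4], a relay in layer $l$ has $P_{R,j}=\gamma_l$. Every layer, including the destination, has total received power $n\gamma_l$.

**Definition 2 (Wide regime).** The network is in the wide regime if $2\le\gamma_l\le n^{1/100}$ for all $l$ and $n$ exceeds a sufficiently large absolute constant. We put $\gamma=\max_l\gamma_l$, $\delta=1/\min_l\gamma_l$, and
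$$\Gamma=\Big(\sum_{l=1}^L\frac1{n\gamma_l}\Big)^{-1},\qquad L_0=\frac{10^{-5}\ln^2n}{\ln(\gamma\ln n)},\qquad L_1=\frac{\ln^2n}{\ln\gamma}. \tag{3}$$

## III. Linear Approximation of a Relay Layer

We use five standard facts.

* **(F1)** [19] Any law $\nu$ can be coupled with $\mathcal N(0,K)$, $K\succ0$, so that the difference $\Delta$ satisfies $\mathbb E\,\Delta^\top K^{-1}\Delta\le2D(\nu\|\mathcal N(0,K))$.
* **(F2)** [20] $D(\nu\|\mathcal N(0,K))\le\frac12\mathbb E_\nu\, g^\top Kg$, where $g$ is the gradient of the logarithm of the density ratio.
* **(F3)** [21] If $\Psi_s=\sqrt sX+Z$ and $\mathbb E|X|^2<\infty$, then $I(X;\Psi_\lambda)=\frac12\int_0^\lambda\mathbb E|X-\mathbb E[X|\Psi_s]|^2ds$.
* **(F4)** [22] $\mathcal W^2(\mathcal N(0,K),\mathcal N(0,K'))\le\|K^{1/2}-K'^{1/2}\|_F^2\le\|K-K'\|_1$.
* **(F5)** (Bessel's inequality) If $X$ is jointly distributed with a standard Gaussian $Z$ and $A=\mathbb E[XZ^\top]$, then $AA^\top\preceq\mathbb E[XX^\top]$. In particular $\|A\|_F^2\le\mathbb E|X|^2$.

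Since $T\to\infty$ with $n$ fixed, every error below must be linear in $T$. The first lemma shows that a low-rate description of one relay's observation adds little to an accurate observation of $S$.

**Lemma 1.** *Let $\Psi$ be generated from $Y=S+Z$ by a channel with positive density $p(\psi|y)$. Let $J=S+\sqrt\theta G$ with $0<\theta<1$ and $G$ independent of $(S,Z,\Psi)$. Then*
$$I(S;\Psi|J)\le\frac{\theta}{1-\theta}\,I(Y;\Psi|S).$$

*Proof.* Put $\bar p(\psi|x)=\mathbb E\,p(\psi|x+Z)$ and $q(\psi|j)=\mathbb E\,p(\psi|j+\sqrt{1-\theta}Z)$. Since $q(\cdot|j)$ is a density,
$$I(S;\Psi|J)\le\mathbb E\ln\frac{\bar p(\Psi|S)}{q(\Psi|J)}.$$
Fix $(S,\Psi)=(x,\psi)$, and let $\nu$ be the posterior law of $Z$. Let $\nu'$ be the law of $\sqrt\theta\,U+\sqrt{1-\theta}Z'$ with $U\sim\nu$. The density of $\nu'$ relative to $\mathcal N(0,I)$ at $g$ is $q(\psi|x+\sqrt\theta g)/\bar p(\psi|x)$. So the conditional mean of the logarithm above is
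$$D(\mathcal N(0,I)\|\nu')\overset{(a)}\le\frac{\theta\,\mathcal W^2(\nu,\mathcal N(0,I))}{2(1-\theta)}\overset{(b)}\le\frac\theta{1-\theta}D(\nu\|\mathcal N(0,I)).$$
Here (a) follows from joint convexity of $D$, as both laws are mixtures of Gaussians with covariance $(1-\theta)I$, and (b) follows from (F1). Averaging over $(S,\Psi)$ proves the lemma. ∎

The second lemma linearizes the mean response of a relay, for any law of $S$.

**Lemma 2.** *Let $\varphi:\mathbb R^T\to\mathbb R^T$ satisfy $\mathbb E|\varphi(S+Z)|^2\le T$, and let $J=S+\sqrt\theta G$ with $0<\theta\le1/4$. There are a matrix $A(J)$ and a vector $b(J)$ such that $\mathbb E\|A\|_F^2\le T$ and*
$$\mathbb E\big|\mathbb E[\varphi(S+Z)|S]-b-AS\big|^2\le\theta^2T,\qquad\mathbb E\big\|A-\mathbb E[\varphi(S+Z)Z^\top|S]\big\|_F^2\le2\theta T.$$

*Proof.* Let $\bar\varphi(j)=\mathbb E\varphi(j+\sqrt{1-\theta}Z)$. Let $A$ be its Jacobian and put $b(j)=\bar\varphi(j)-A(j)j+\theta\Delta\bar\varphi(j)$, where $\Delta$ is the Laplacian.

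Fix $S=x$, and expand $\varphi(x+z)=\sum_k\varphi_k(z)$ into Hermite components of degree $k$. Mehler's formula gives $\bar\varphi(x+\sqrt\theta g)=\sum_k\theta^{k/2}\varphi_k(g)$. The operator $g\cdot\nabla_g-\Delta_g$ multiplies $\varphi_k$ by $k$. Therefore
$$b(J)+A(J)x=\sum_{k\ge0}(1-k)\theta^{k/2}\varphi_k(G),\qquad A(J)=\sum_{k\ge1}\theta^{(k-1)/2}\nabla\varphi_k(G).$$
Both series are orthogonal, and $\mathbb E\|\nabla\varphi_k\|_F^2=k\,\mathbb E|\varphi_k|^2$. Their leading terms are the two conditional means in the statement, and the term $k=1$ of the first series vanishes. For $k\ge2$ we have $(k-1)^2\theta^k\le\theta^2$ and $k\theta^{k-1}\le2\theta\le1$. Averaging over $S$ gives all three bounds. ∎

The third lemma shows that a smoothed sum is nearly Gaussian if weak observations reveal little about each summand.

**Lemma 3.** *Let $x_1,\dots,x_n$ be independent centered vectors with finite second moments. Let $O=\sum_ix_i+\sigma Z$ with $\sigma>0$, and let $K=\operatorname{Cov}(O)$. Then*
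$$D(O\|\mathcal N(0,K))\le\sigma^{-2}\sum_i\mathbb E\big|\mathbb E[x_i\,|\,x_i+\sigma n^{-1/4}G]\big|^2.$$

*Proof.* By scaling, take $\sigma=1$. Let $\rho=\mathbb E[Z|O]=-\nabla\ln p_O(O)$ and $g=\rho-K^{-1}O$. Then $\mathbb Eg=0$ and $\mathbb E[gO^\top]=0$. Hence
$$H:=\mathbb E[gZ^\top]=\mathbb E[gg^\top]=\mathbb E[\rho\rho^\top]-K^{-1}$$
satisfies $0\preceq H\preceq I$. By (F2) the divergence is at most $\frac12\operatorname{tr}(HK)$.

Write $Z=n^{-1/4}G+(1-n^{-1/2})^{1/2}G'$. Put $J_i=x_i+n^{-1/4}G$ and $r_i=\mathbb E[g|J_i]-HJ_i$. Since $O-J_i$ is independent of $(x_i,G)$, we have $\mathbb E[g|J_i]=\mathbb E[g|x_i,G]$. Expanding $\mathbb E[O^\top g]=0$ gives
$$\operatorname{tr}(HK)=-\sum_i\mathbb E\big[\mathbb E[x_i|J_i]^\top r_i\big]. \tag{4}$$

For fixed $x=(x_1,\dots,x_n)$, decompose $g=g_0(x)+H(x)Z+g_{\ge2}$ by Hermite degree in $Z$. Note that $\mathbb EH(x)=H$. Then
$$r_i+Hx_i=\mathbb E[g_0|x_i]+n^{-1/4}\big(\mathbb E[H(x)|x_i]-H\big)G+\mathbb E[g_{\ge2}|x_i,G],$$
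and the three terms are orthogonal. By independence of the $x_i$, the squared norms of the first two terms sum over $i$ to at most $\mathbb E|g_0|^2$ and $\mathbb E\|H(x)\|_F^2$. By Mehler's formula, the third has squared norm at most $\frac1n\mathbb E|g_{\ge2}|^2$. Thus $\sum_i\mathbb E|r_i+Hx_i|^2\le\mathbb E|g|^2=\operatorname{tr}H$.

Also $\sum_i\mathbb E|Hx_i|^2\le\operatorname{tr}(H(K-I))$, because $H^2\preceq H$. So $\sum_i\mathbb E|r_i|^2\le2\operatorname{tr}(HK)$. The Cauchy–Schwarz inequality in (4) now gives $\operatorname{tr}(HK)\le2\sum_i\mathbb E|\mathbb E[x_i|J_i]|^2$. ∎

We can now assign to any layer a matrix $A$ that plays the role of the local encoding coefficient of [4].

**Theorem 1.** *Let $n\ge16$, $\varepsilon=n^{-1/16}$ and $t=1/(n\varepsilon)$. Let $S$ be any random vector in $\mathbb R^T$, let $X_i=f_i(S+Z_i)$ satisfy $\mathbb E|X_i|^2\le T$, and put $O=n^{-1/2}\sum_iX_i$. On an extended probability space there are $J=S+\sqrt tG$, a random variable $V$, a standard Gaussian vector $\zeta$ independent of $(S,J,V)$, and functions $A(J,V)$ and $e(J,V)$ such that*
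$$I(S;V|J)\lesssim\varepsilon T,\qquad\mathbb E\|A\|_F^2\le T,\qquad\mathbb E\big|O-A(\sqrt nS+\zeta)-e\big|^2\lesssim\varepsilon T. \tag{5}$$

*Proof.* Put $\lambda=\varepsilon^2$ and $\eta=\varepsilon^7$, and note that $t=\varepsilon^{15}$. Let
$$J_1=S+\sqrt{2t}\,G_1,\qquad J_2=S+\sqrt{2t}\,G_2,\qquad\Psi_i=\sqrt sX_i+Z_i',$$
where $s\in[\lambda/2,\lambda]$ is chosen below. Set $J=(J_1+J_2)/2$ and $V=(J_1-J_2,\Psi,\xi)$. Here $\Psi=(\Psi_i)_i$, and $\xi$ is a standard Gaussian vector independent of $\omega=(S,J_1,J_2,\Psi)$.

*Step 1: Side information.* Since $I(S+Z_i;\Psi_i|S)\le sT/2$, Lemma 1 gives
$$I(S;\Psi_i|J_1)\lesssim t\lambda T\qquad\text{for all }s\le\lambda. \tag{6}$$
The $\Psi_i$, $J_1$ and $J_2$ are independent given $S$, and $J_1-J_2$ is independent of $(S,J)$. Hence
$$I(S;V|J)=I(S;\Psi|J_1,J_2)\le\sum_iI(S;\Psi_i|J_1)\lesssim nt\lambda T=\varepsilon T.$$

*Step 2: Choice of $s$.* Let $m_i,K_i$ be the mean and covariance of $X_i$ given $(S,\Psi_i)$. Let $\tilde m_i,\tilde K_i$ be those given $(J_1,\Psi_i)$. The functions $M(s)=\operatorname{avg}_i\mathbb E\operatorname{tr}K_i$ and $\tilde M(s)=\operatorname{avg}_i\mathbb E\operatorname{tr}\tilde K_i$ are nonincreasing, with values in $[0,T]$. They have three properties.

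* By orthogonality, $\tilde M-M=\operatorname{avg}_i\mathbb E|m_i-\tilde m_i|^2$. By (F3) and (6), $\int_0^\lambda(\tilde M-M)\lesssim t\lambda T$.
* Linear estimation from an extra observation of SNR $h$ gives $M(s)-M(s+h)\ge h\operatorname{avg}_i\mathbb E\operatorname{tr}K_i^2(I+hK_i)^{-1}$. Letting $h\to0$ gives $-M'\ge\operatorname{avg}_i\mathbb E\|K_i\|_F^2$ almost everywhere. The same holds for $\tilde M$ and $\tilde K_i$.
* $\int_0^\lambda(M(s)-M(s+\eta))\,ds\le\eta T$.

By Markov's inequality, some $s\in[\lambda/2,\lambda]$ satisfies
$$\operatorname{avg}_i\mathbb E|m_i-\tilde m_i|^2\lesssim tT, \tag{7}$$
$$\operatorname{avg}_i\mathbb E\big(\|K_i\|_F^2+\|\tilde K_i\|_F^2\big)\lesssim T/\varepsilon^2, \tag{8}$$
$$M(s)-M(s+\eta)\lesssim\varepsilon^5T. \tag{9}$$

*Step 3: The mean.* Put
$$\mu_i=\mathbb E[X_i-\tilde m_i|S,J_1],\qquad\mu=\operatorname{avg}_i\mu_i,\qquad A_0=\operatorname{avg}_i\mathbb E[(X_i-\tilde m_i)Z_i^\top|S,J_1].$$
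Conditionally on $J_1$, apply Lemma 2 with the observation $J_2$ to
$$\varphi(y)=\operatorname{avg}_i\mathbb E[X_i-\tilde m_i\,|\,S+Z_i=y,\ J_1].$$
The bounds of that lemma scale with the conditional second moment of $\varphi$, whose mean is at most $T$. We obtain functions $A,b$ of $(J_1,J_2)$ with $\mathbb E\|A\|_F^2\le T$ and
$$\mathbb E|\mu-b-AS|^2\lesssim t^2T,\qquad\mathbb E\|A-A_0\|_F^2\lesssim tT. \tag{10}$$
Let $\hat O=n^{-1/2}\sum_i(X_i-m_i)$ and $d_i=m_i-\tilde m_i-\mu_i$. Then
$$O=\hat O+\sqrt n\,\mu+n^{-1/2}\sum_i\tilde m_i+n^{-1/2}\sum_id_i. \tag{11}$$
Given $(S,J_1)$, the $d_i$ are independent and centered. By (7), the last term of (11) has second moment $\lesssim tT$.

*Step 4: The covariance.* Let $K=\operatorname{avg}_iK_i$, $\tilde K=\operatorname{avg}_i\tilde K_i$ and $\bar K=\mathbb E[K|S]$. The Jacobians of $m_i$ and $\tilde m_i$ in $\Psi_i$ are $\sqrt sK_i$ and $\sqrt s\tilde K_i$. Gaussian integration by parts gives
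$$\sqrt s\,\mathbb E[K_i-\tilde K_i|S,J_1]=\mathbb E[(m_i-\tilde m_i)Z_i'^\top|S,J_1].$$
By (F5) and (7), $\mathbb E\|\bar K-\mathbb E[\tilde K|S,J_1]\|_F^2\lesssim tT/\varepsilon^2$. The pairs $(K_i,\tilde K_i)$ are independent given $(S,J_1)$. So by (8), $K$ and $\tilde K$ differ from their conditional means by $\lesssim T/(n\varepsilon^2)$ in mean squared Frobenius norm. Since $\|\cdot\|_1\le\sqrt T\|\cdot\|_F$,
$$\mathbb E\|K-\bar K\|_1+\mathbb E\|\tilde K-\bar K\|_1\lesssim\varepsilon T. \tag{12}$$

Let $\hat A=\operatorname{avg}_i\mathbb E[(X_i-m_i)Z_i^\top|S]$. By (F5) and convexity of $A\mapsto AA^\top$, we have $\hat A\hat A^\top\preceq\bar K$. By (F5) and (7), $\mathbb E\|\hat A-A_0\|_F^2\lesssim tT$. Together with (10) this gives $\mathbb E\|AA^\top-\hat A\hat A^\top\|_1\lesssim\sqrt t\,T$.

Thus $\tilde K-AA^\top$ is within $c\varepsilon T$ of a positive semidefinite matrix in expected trace norm. Its negative part therefore has expected trace $\lesssim\varepsilon T$. Let $P$ be its positive part, which is a function of $(J_1,J_2,\Psi)$. By (12),
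$$\mathbb E\|AA^\top+P-K\|_1\lesssim\varepsilon T. \tag{13}$$

*Step 5: Gaussian coupling.* Given $\omega$, the summands of $\hat O$ are independent and centered, and $\hat O$ has covariance $K$. Apply Lemma 3 conditionally, with $\sigma^2=\varepsilon$. The observation in that lemma is an extra observation of $X_i$ at SNR $n^{-1/2}/\varepsilon=\eta$. By (9), the conditional divergence of $\hat O+\sqrt\varepsilon Z$ from $\mathcal N(0,K_\varepsilon)$, where $K_\varepsilon=K+\varepsilon I$, has mean $\lesssim\varepsilon^4T$.

By (F1) there is a conditional coupling whose difference satisfies $\mathbb E\,\Delta^\top K_\varepsilon^{-1}\Delta\lesssim\varepsilon^4T$. Both marginals have covariance $K_\varepsilon$, so (8) gives
$$\mathbb E\,\Delta^\top K_\varepsilon\Delta\le4\,\mathbb E\|K_\varepsilon\|_F^2\lesssim T/\varepsilon^2.$$
By Cauchy–Schwarz, $\mathbb E|\Delta|^2\lesssim\varepsilon T$. Now (F4), (13) and the triangle inequality show that the conditional $\mathcal W^2$ distance from $\hat O$ to $\mathcal N(0,AA^\top+P)$ has mean $\lesssim\varepsilon T$. We can therefore realize a standard Gaussian pair $(\zeta,\xi)$, independent of $\omega$, such that
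$$\mathbb E|\hat O-A\zeta-P^{1/2}\xi|^2\lesssim\varepsilon T.$$
Put $e=\sqrt n\,b+n^{-1/2}\sum_i\tilde m_i+P^{1/2}\xi$. The last claim of (5) follows from (10), (11) and $nt^2\le\varepsilon$. ∎

## IV. Upper and Lower Bounds to Capacity

### A. Linear Chain with Side Observations

Theorem 1 leads to the following system. Let $N=n^{1/16}$ and fix $T\times T$ matrices $B_1,\dots,B_{L-1}$. With independent standard Gaussian vectors $\zeta_l$ and $G_l$, put
$$u_1=\zeta_1,\qquad u_{l+1}=B_lu_l+\zeta_{l+1},\qquad j_l=u_l+\sqrt N\,G_l\quad(l<L). \tag{14}$$

**Definition 3.** For the system (14), with $j=(j_1,\dots,j_{L-1})$, let
$$\Sigma_l=\operatorname{Cov}(u_l|j_{<l}),\qquad H_l=\operatorname{Cov}\big(\mathbb E[\zeta_l|j,u_L]\big),\qquad H_l'=\operatorname{Cov}\big(\mathbb E[\zeta_l|j]\big).$$

Write $(j_{\ge l},u_L)=\Phi u_l+\text{independent noise}$, and let $\Omega$ be its covariance given $j_{<l}$. Block inversion gives $H_l=\Phi^\top\Omega^{-1}\Phi$. So $H_l$ is the Fisher information that $(j_{\ge l},u_L)$ carries about the conditional mean of $u_l$. The same holds for $H_l'$ with $u_L$ omitted. Since $\Phi$ contains an identity block and $\Omega\succeq\Phi\Sigma_l\Phi^\top$,
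$$0\preceq H_l'\preceq H_l\preceq\Sigma_l^{-1},\qquad H_l\succ0. \tag{15}$$
Let $\zeta=(\zeta_1,\dots,\zeta_L)$. Adding $u_L$ to the observations increases the covariance of the estimate of $\zeta$ by a matrix of rank at most $T$ and norm at most one. Hence
$$\sum_l\operatorname{tr}H_l\le T+\sum_l\operatorname{tr}H_l'. \tag{16}$$

The next lemma bounds the last sum. It expresses the fact that noise must be amplified over many layers before the side observations can see it.

**Lemma 4.** *Let $\kappa\ge4$, and let $w\ge1$ be an integer with $\kappa^w\le N^{1/4}$. Let $a_l$ count the eigenvalues of $\Sigma_l$ above $\sqrt N$, and let $b_l$ count the singular values of $B_l$ above $\sqrt\kappa$. Then*
$$\sum_l\operatorname{tr}H_l'\le\frac1w\sum_la_l+\sum_lb_l+LTN^{-1/4}.$$

*Proof.* The left side is $\mathbb E|\mathbb E[\zeta|j]|^2$. Split $\{1,\dots,L-1\}$ into consecutive windows of length at most $w$. Consider a window starting at $k$. Its observations, less their mean given $j_{<k}$, have the form $y=\mathbf Mv+\sqrt N\,G$. The standard Gaussian vector $v$ consists of the normalized prediction error of $u_k$ and the later $\zeta_l$ of the window, and
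$$\mathbf M=(I-\mathbf B)^{-1}\operatorname{diag}(\Sigma_k^{1/2},I,\dots,I),$$
where $\mathbf B$ has the matrices $B_l$ of the window on its block subdiagonal.

The vectors $y$ of different windows are independent, so their contributions add. Since $\operatorname{Cov}(v,\zeta)$ is a contraction, one window contributes
$$\mathbb E|\mathbb E[\zeta|y]|^2\le\operatorname{tr}\big(\mathbf M\mathbf M^\top(\mathbf M\mathbf M^\top+NI)^{-1}\big). \tag{17}$$

Set to zero the eigenvalues and singular values counted by $a_k$ and by the $b_l$ of the window. By the resolvent identity, this changes $\mathbf M$ by a matrix of rank at most $a_k+\sum b_l$. The new matrix has norm at most $N^{1/4}\sum_{i<w}\kappa^{i/2}\le N^{3/8}$. So at most $a_k+\sum b_l$ singular values of $\mathbf M$ exceed $N^{3/8}$. Each of these contributes at most one to (17), and each of the others at most $N^{-1/4}$.

Sum over the windows, and average over the $w$ possible offsets of the partition. Each $k\ge2$ starts a window for exactly one offset, and $a_1=0$. ∎

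### B. Upper Bound to Capacity

**Theorem 2.** *In the wide regime, if $\gamma\sum_l1/\gamma_l\le L_0$, then*
$$C\le\frac12\ln\Gamma+\frac c{\ln n}. \tag{18}$$

*Proof.* Fix any code. The hypothesis implies $L\le L_0\le\ln^2n$.

*Step 1: A linear reference law.* Apply Theorem 1 to each layer $l<L$. Generate $(J_l,V_l,\zeta_l,S_{l+1})$ from $S_l$ by the resulting conditional law, independently of the past given $S_l$. Let $\zeta_L$ be a fresh standard Gaussian vector. Put
$$u_l=\sqrt nS_l+\zeta_l,\qquad j_l=\sqrt nJ_l,$$
and call the joint law $\mathsf P$. All expectations in this proof are under $\mathsf P$. The pair $(W,u_L)$ has the law of $(W,Y_D)$. By (2) and (5), there are functions $B_l=\sqrt{\gamma_{l+1}}A_l$ and $e_l$ of $(j_l,V_l)$ with
$$\mathbb E\|B_l\|_F^2\le\gamma T,\qquad\mathbb E|\sqrt nS_{l+1}-B_lu_l-e_l|^2\lesssim\gamma\varepsilon T. \tag{19}$$

Define a law $\mathsf Q$ by drawing $W$ uniformly, drawing $u_1\sim\mathcal N(\sqrt nS_1,I)$, and then successively
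$$j_l\sim\mathcal N(u_l,NI),\qquad V_l\sim\mathsf P(\cdot\,|j_l),\qquad u_{l+1}\sim\mathcal N(B_lu_l+e_l,I).$$
To compare the two laws, let $\mathsf Q$ also draw $S_{l+1}$, just before $u_{l+1}$, from its conditional law under $\mathsf P$. This affects no other variable. In the chain rule for $D(\mathsf P\|\mathsf Q)$, the three displayed draws cost $T/(2N)$, $I(S_l;V_l|J_l)$, and half the squared error in (19). Hence
$$D(\mathsf P\|\mathsf Q)\le\beta T,\qquad\beta=cL\gamma\varepsilon,\qquad\sqrt\beta\lesssim1/\ln n. \tag{20}$$

We take densities with respect to Lebesgue measure for the $u_l$ and $j_l$, and with respect to $\mathsf P(dV_l|j_l)$ for $V_l$. At fixed $(W,j,V)$, the density of $\mathsf Q$ equals that of system (14) with the realized matrices $B_l$ and known offsets. Integrals over the $u_l$ are therefore given by the Gaussian formulas for (14). From now on $\Sigma_l,H_l,H_l',a_l,b_l$ are evaluated at the realized matrices.

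*Step 2: One bound for each layer.* Fix $l\le L$. Let $\Pi=(W,j_{<l},V_{<l})$ and $\mathcal F=(j_{\ge l},V_{\ge l},u_L)$. Under $\mathsf Q$, given $\Pi$, we have $u_l\sim\mathcal N(\mu_l,\Sigma_l)$ for some $\mu_l=\mu_l(\Pi)$. The logarithm of the conditional density $q(\mathcal F|\Pi)$ is quadratic in $\mu_l$, with Hessian $-H_l$. If $g$ is its gradient, completing the square gives
$$q(\mathcal F|\Pi)=q_0(\mathcal F)\,\det(H_l/2\pi)^{1/2}\exp\big(-\tfrac12g^\top H_l^{-1}g\big), \tag{21}$$
where $q_0$ is the integral of this density over $\mu_l$. By Fubini's theorem, $q_0(\mathcal F)=\int q(\mathcal F|u_l=u)\,du$, which does not depend on $\Pi$.

For $l<L$, the density of $j_l$ given $u$ integrates to one in $u$. So $q_0$ is a conditional density of the rest of $\mathcal F$ given $j_l$. For $l=L$ we have $q_0=1$, and we write $j_L=u_L$. In both cases, multiplying $q_0$ by the $\mathcal N(0,(n\gamma_l+N)I)$ density of $j_l$ gives a probability density $r(\mathcal F)$. Then
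$$\begin{aligned}2I(W;u_L)&\le2I(\Pi;\mathcal F)\overset{(a)}\le2\beta T+2\,\mathbb E\ln\frac{q(\mathcal F|\Pi)}{r(\mathcal F)}\\&\overset{(b)}\le2\beta T+T\ln(n\gamma_l+N)+T+\mathbb E\big[\ln\det H_l-g^\top H_l^{-1}g\big],\end{aligned} \tag{22}$$
where (a) follows from the variational bound on mutual information and (20), and (b) follows from (21) and $\mathbb E|j_l|^2\le(n\gamma_l+N)T$.

To bound the quadratic term, factor the conditional density of $u_L$ given $(W,j,V)$ out of $q(\mathcal F|\Pi)$. That law is $\mathcal N(\mu_L,\Sigma_L)$, where $\mu_L$ is affine in $\mu_l$ with some linear part $\Lambda$. With $\chi=\Sigma_L^{-1/2}(u_L-\mu_L)$ we get
$$g=g'+\Lambda^\top\Sigma_L^{-1/2}\chi,\qquad H_l=H_l'+\Lambda^\top\Sigma_L^{-1}\Lambda,$$
where $g'$ is a function of $(W,j,V)$. So $H_l^{-1/2}g$ is affine in $\chi$. Its linear part is a contraction with squared Frobenius norm $T-\operatorname{tr}(H_l^{-1}H_l')$.

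By (20) and (F1), $\chi$ can be coupled within mean square $2\beta T$ to a standard Gaussian vector independent of $(W,j,V)$. The triangle inequality in $L^2$ gives
$$\mathbb E\,g^\top H_l^{-1}g\ge T-\mathbb E\operatorname{tr}(H_l^{-1}H_l')-2\sqrt{2\beta}\,T.$$
The eigenvalues of $H_l^{-1}H_l'$ lie in $[0,1]$, where $x\le\ln(1+2x)$. Put $\hat H_l=H_l+2H_l'$ and $\tau_l=n\gamma_l/\Gamma$. Then (22) becomes
$$2I(W;u_L)\le T\ln\Gamma+\mathbb E\ln\det(\tau_l\hat H_l)+cT/\ln n. \tag{23}$$

*Step 3: Averaging over layers.* We have $\sum_l1/\tau_l=1$, and $\tau_l\le L_0$ by hypothesis. By (15), $\hat H_l\preceq3\Sigma_l^{-1}$. So at least $a_l$ eigenvalues of $\tau_l\hat H_l$ are at most $3n^{-1/32}\ln^2n$. For large $n$, each of them satisfies $\ln x\le x-1-\frac1{40}\ln n$. Using $\ln x\le x-1$ for the others,
$$\ln\det(\tau_l\hat H_l)\le\tau_l\operatorname{tr}\hat H_l-T-\frac{a_l\ln n}{40}.$$
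Multiply (23) by $1/\tau_l$ and sum over $l$. By (16),
$$2I(W;u_L)\le T\ln\Gamma+\mathbb E\Big[3\sum_l\operatorname{tr}H_l'-\frac{\ln n}{40L_0}\sum_la_l\Big]+\frac{cT}{\ln n}. \tag{24}$$

Apply Lemma 4 with $\kappa=\gamma\ln^3n$ and $w=\lfloor\ln n/(64\ln\kappa)\rfloor$. In the wide regime $w\ge1$, and so
$$w\ge\frac{\ln n}{384\ln(\gamma\ln n)}\ge\frac{120L_0}{\ln n}.$$
The total coefficient of $\sum_la_l$ in (24) is therefore nonpositive. By (19), $\mathbb Eb_l\le\gamma T/\kappa=T/\ln^3n$. The remaining terms from Lemma 4 are at most $3LT(\ln^{-3}n+n^{-1/64})\lesssim T/\ln n$. Thus $2I(W;Y_D)\le T(\ln\Gamma+c/\ln n)$, and Fano's inequality gives (18). ∎

**Remark 1.** Inequality (16) is the source of the harmonic sum. The network injects $LT$ dimensions of noise, and the destination observes only $T$ dimensions, which the $L$ layers must share.

### C. Lower Bounds to Capacity

Let $R_{\rm ANC}$ be the best rate achievable with a Gaussian codebook and relay functions $X_{l,i}=\beta_{l,i}Y_{l,i}$ with scalar gains. The following computation is of the kind made in [3], [4], [7].

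**Theorem 3.** *If all $\gamma_l\ge2$, then for every $n$ and $L$,*
$$\tfrac12\ln\big((1-\delta)\Gamma\big)\le R_{\rm ANC}\le\tfrac12\ln(1+\Gamma).$$

*Proof.* Work with one symbol. Let $U_l=\operatorname{avg}_iY_{l,i}$ for $l<L$, let $U_L=Y_D/\sqrt n$, and let $P_l=\mathbb ES_l^2\le\gamma_l$. The sequence $S_1,U_1,S_2,\dots,U_L$ is a scalar Gaussian Markov chain, so correlation coefficients multiply along it. The end-to-end SNR therefore satisfies
$$1+\frac1{\rm SNR}\ge\prod_l\Big(1+\frac1{nP_l}\Big),$$
with equality when the gains within each layer are equal and nonzero. The product is at least $1+1/\Gamma$, which gives the upper bound.

At full power, $P_1=\gamma_1$ and $P_{l+1}\ge\gamma_{l+1}P_l/(1+P_l)$. By induction $P_l\ge(1-\delta)\gamma_l$. With $x=1/((1-\delta)\Gamma)$ the product is at most $e^x$, so $1+{\rm SNR}\ge1/(1-e^{-x})\ge1/x$. ∎

Next we stop the accumulation. Most of the block is forwarded by ANC, while one small part at a time is cleaned over several layers. The cleaning combines superposition coding [23] with repeated amplification of a residual, an idea familiar from feedback coding [24].

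**Theorem 4.** *In the wide regime with all $\gamma_l=\gamma$, for every $L$,*
$$C\ge\frac12\ln\frac{n\gamma}{L_1}-c.$$

*Proof.* Put
$$k=\lceil\ln n\rceil,\quad m=\Big\lceil\frac{\ln n}{\ln\gamma}\Big\rceil+1,\quad\tau=(k+1)(m+1),\quad q=\Big(\frac{n\gamma}\tau\Big)^{1/m},\quad p=\frac\gamma8,\quad\alpha^2=\frac k{16}.$$
For large $n$ we have $\alpha\ge1$, $m\lesssim k$, $\tau\lesssim L_1$ and $2^{1/6}\le q\le\gamma$.

*Encoding.* Divide the block into $k+1$ equal parts: $k$ storage slots and one work slot. A node *writes* $v$ in a slot by sending $v/\sqrt\gamma$ there. By (2), the next layer receives the average of what was written, plus noise. In each storage slot the source writes a sum $\sum_{r=1}^mx_r$ of codewords from independent random codebooks. The entries of $x_r$ are i.i.d. Gaussian with variance $p(q-1)q^{-r}$.

*Relaying.* By default, a relay writes in each storage slot what it received there, and leaves the work slot empty. This adds noise of variance $1/n$ per layer. One storage slot is cleaned by $m+1$ consecutive layers, numbered $0,\dots,m$.

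* In layer $0$, each relay writes $\alpha$ times its observation of that storage slot into the work slot. It writes zero in the storage slot.
* Layer $r\ge1$ receives $\alpha q^{(r-1)/2}\sum_{r'\ge r}x_{r'}$ plus noise in the work slot. Each relay decodes $x_r$ and adds it to what it forwards in the storage slot. If $r<m$, it also subtracts $\alpha q^{(r-1)/2}x_r$ from the work slot and writes $\sqrt q$ times the remainder there.

The storage slots are cleaned cyclically, one after another, as long as $m+1$ relay layers remain. The destination decodes the levels of each storage slot successively.

*Rate.* Consider the system in which all decoding decisions are correct. Each storage slot is emptied once every $k(m+1)$ layers. So the accumulated noise in any slot, referred to the scale of the original codewords, has variance at most $\tau/n$. This includes the final layers and the destination's own noise.

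A decoder of $x_r$ thus sees Gaussian interference of variance at most $pq^{-r}$, and Gaussian noise of variance at most $v_r=\tau/n+\alpha^{-2}q^{1-r}$. It succeeds at any rate below
$$\frac12\ln\Big(1+\frac{p(q-1)q^{-r}}{pq^{-r}+v_r}\Big)\ge\frac12\ln q-\frac{v_rq^r}{2p}\ge\frac12\ln q-4q^{r-m}-\frac{64}k.$$
Summing over $r$, each storage slot carries $\frac12\ln(n\gamma/\tau)-c$ per symbol. The work slot costs a fraction $1/(k+1)$ of this rate, which is at most one nat.

*Power.* The power written in a storage slot is at most $p+1+\tau/n$. Since $q^r\tau/n\le\gamma$, the power written in the work slot is at most $\alpha^2(p+\gamma)+\gamma$. The average over the block is at most
$$\gamma\Big(\frac18+\frac12+\frac9{128}+\frac1k\Big)+\frac\tau n<\gamma.$$
Let a node stay silent if its word would have energy above $T$. For fixed $n$ and $L$ there are finitely many decoding and power events, and each has vanishing probability as $T\to\infty$. A union bound on the first failure, followed by averaging over the codebooks, gives a deterministic code. ∎

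**Theorem 5.** *In the wide regime with all $\gamma_l=\gamma$, for every $L\ge2$,*
$$\frac12\ln\frac{n\gamma}{\min\{L,L_1\}}-c\ \le\ C\ \le\ \frac12\ln\frac{n\gamma}{\min\{L,L_0\}}+c. \tag{25}$$
*If also $\gamma\ge\ln n$, then*
$$\Big|\,C-\frac12\ln\frac{n\gamma}{\min\{L,\ \ln^2n/\ln\gamma\}}\Big|\le c. \tag{26}$$
*For any $\gamma$ in the wide regime and $L\le L_0$,*
$$C-R_{\rm ANC}\le\frac12\ln\frac\gamma{\gamma-1}+\frac c{\ln n}. \tag{27}$$

*Proof.* Here $\Gamma=n\gamma/L$. The lower bound in (25) follows from Theorems 3 and 4. For $L\le L_0$, the upper bound and (27) follow from Theorems 2 and 3.

For $L>L_0$, put $L'=\lfloor L_0\rfloor$, which is at least 2 for large $n$. The average of the observations in layer $L'$ is a sufficient statistic for $W$ given those observations. Up to scaling, it is the destination's observation in the network with $L'$ hops. By data processing, the bound of Theorem 2 for that network also bounds $C$.

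Finally, $L_1/L_0=10^5(1+\ln\ln n/\ln\gamma)$. This is bounded when $\gamma\ge\ln n$, which gives (26). ∎

**Remark 2.** For $2\le\gamma<\ln n$, the two sides of (25) differ by at most $\frac12\ln\ln\ln n+c$. We have not closed this gap. For fixed $\gamma$, the bounds still show that the capacity at infinite depth is $\frac12\ln n-(1+o(1))\ln\ln n$ as $n\to\infty$.

## V. Examples

*Example 1: Three equally noisy layers.*

Let $L=3$, $\gamma_1=\gamma_2=\gamma_3=100$ and $n\to\infty$. Applied to any one layer, the bound of [4] gives $\frac12\ln(1+100n)$. Theorems 2 and 3 give
$$\tfrac12\ln(33n)\le R_{\rm ANC}\le C\le\tfrac12\ln(100n/3)+o(1).$$
In the limit, ANC is within $0.008$ bit of the capacity, and the capacity lies about $0.8$ bit below the single-layer bound.

*Example 2: A deep network and its cut-set bound.*

Let all $\gamma_l=\gamma\ge4$ in the wide regime. The cut-set bound is at most $\frac12\ln(1+n\gamma)$. We check that it is at least $\frac12\ln(n\gamma/8)$ at every depth.

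Take Gaussian inputs that are independent across layers and have correlation $1/2$ within a layer. Suppose a cut leaves $d_l$ relays of layer $l$ on the destination side, and set $d_0=0$ and $d_L=n$. Given the inputs of those relays, the sum of the other inputs in that layer has variance $(n-d_l)(n+1)/(2(d_l+1))$. So whenever $d_l\le n/2$, the hop leaving layer $l$ contributes at least
$$\frac12\ln\Big(1+\frac\gamma4\cdot\frac{d_{l+1}}{d_l+1}\Big)\ge\frac12\ln\frac{d_{l+1}+1}{d_l+1}.$$
This also holds for the source hop. Sum up to the first layer with $d_l>n/2$, using the left side for the last hop and the right side for the earlier ones. The total is at least $\frac12\ln(n\gamma/8)$.

For $\gamma\ge\ln n$, the following values therefore hold to within absolute constants.

| Depth | Cut-set bound | Capacity | ANC rate |
|---|---|---|---|
| $L\le L_1$ | $\frac12\ln(n\gamma)$ | $\frac12\ln(n\gamma/L)$ | $\frac12\ln(n\gamma/L)$ |
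| $L>L_1$ | $\frac12\ln(n\gamma)$ | $\frac12\ln(n\gamma/L_1)$ | $\frac12\ln(1+n\gamma/L)$ |

## VI. Conclusion

For wide equal-gain networks with received power $\ln n\le\gamma\le n^{1/100}$ per relay, we determined the capacity at every depth to within an absolute constant. Noise accumulates under every code, as it does under ANC, up to a critical depth of order $\ln^2n/\ln\gamma$. Beyond that depth the capacity falls by at most a further constant. Two questions remain open: the exact order of the critical depth for bounded $\gamma$, where our bounds differ by a factor of order $\ln\ln n$, and the corresponding law for unequal gains within a hop.
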